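# Efficient Contrarianism with and without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-state herding model, efficient behaviour is *contrarian* if the posterior threshold for a higher action rises with the public belief. This is known to hold when the log-likelihood ratio has a log-concave density. Comparing beliefs at which actions are used in the same order, I determine when that assumption is needed. (*i*) With two actions, it suffices that the belief after each action, at a fixed threshold, rise with the prior. Neither a density nor a unique optimum is required, and the condition is exact if the successors' problem may be arbitrary. (*ii*) For a density that is smooth and positive on an interval, log-concavity is necessary and sufficient for contrarianism across all finite menus, even in the stationary model. When it fails, four actions yield a counterexample at low discount factors, and menus with duplicate actions yield one at every discount factor.

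## 1 INTRODUCTION

In the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), individuals with common preferences act in turn. Each sees a private signal and the earlier actions, but not the earlier signals. An action thus informs those who come later, and a selfish individual ignores this benefit.

Smith and Sørensen (2005) (SS) asked how individuals should act so as to maximize discounted welfare. Their main theorem, Proposition 2, says that efficient behaviour is contrarian: with two actions, the posterior threshold for the high action strictly rises with the public belief. It assumes a locally unique optimum and a strictly log-concave density of the log-likelihood ratio. Smith, Sørensen, and Tian (2021) (SST), the work closest to mine, used monotone comparative statics to dispense with uniqueness and smoothness, for any finite menu. They retained log-concavity, now of the state-conditional density.

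That assumption excludes binary signals, Laplace noise, and every density with two modes. Whether it is needed turns out to depend on the number of actions. Throughout, there are two states, and I compare beliefs at which actions are used in the same order.

**Two Actions.** Say that *posterior monotonicity* holds if, at a fixed posterior threshold, the public belief after each of the two actions rises with the prior. The main result is that this property alone implies contrarianism, for any signal distribution and any discount factor. In the stationary model, its strict version and an interval support make every optimal threshold strictly increasing. This contains the theorem of SS. It also covers Laplace noise, and densities with arbitrarily many modes.

The difficulty is global. SS use posterior monotonicity to sign a first order condition, but they follow a unique optimum continuously. The objective need not be concave, and so the optimum may jump. Existing results control such jumps through the likelihood ratio order, which here amounts to log-concavity. I instead exchange the action indices of two candidate optima. The gain from exchanging one index is a difference of two call options, and the gain from exchanging the other is a difference of two puts. Posterior monotonicity orders exactly these option values.

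**Larger Menus.** SST showed by example that non-monotone posteriors can overturn contrarianism when the continuation value may be chosen freely. This leaves open the stationary model, where the value function is endogenous and is smoothed by the signal itself. I show that log-concavity is necessary there too, among densities that are smooth and positive on an interval. Every violation yields a counterexample with four actions at low discount factors. If actions may be duplicated, it yields one at every discount factor.

Section 2 sets up the planner's problem. Section 3 treats two actions, and section 4 larger menus. Section 5 concludes, and the remaining proofs are in the appendix.

## 2 THE PLANNER'S PROBLEM

### 2.1 The Model

**Information.** The state is $H$ or $L$. Individuals $n=1,2,\ldots$ act in order, each seeing all earlier actions and a conditionally i.i.d. private signal. Identify a signal with its likelihood ratio $Z\in(0,\infty)$ in favour of $H$, and assume that $Z$ is not constant. Expectations and probabilities refer to state $L$ unless stated otherwise, so $EZ=1$. Let $\underline z<1<\bar z$ be the infimum and supremum of the support, possibly $0$ and $\infty$.

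Beliefs are measured as odds on $H$. At *public odds* $p$, the *private posterior odds* are $\lambda=pZ$. A *rule* maps $\lambda$ to a possibly mixed action. After action $a$, the public odds become $q_a=E[\lambda\mid a]$.

**Payoffs.** The menu is finite, and action $a$ pays $u(a,\omega)$ in state $\omega$. I multiply all expected payoffs at odds $\lambda$ by $1+\lambda$. Action $a$ is then represented by the line $U_a(\lambda)=u(a,L)+\lambda u(a,H)$.

Any plan for the successors likewise yields a line $\tau$, whose intercept and slope are its payoffs in states $L$ and $H$. Let $\mathcal T$ be a compact set of such lines, and put $V=\max_{\tau\in\mathcal T}\tau$. Given a discount factor $\delta\in(0,1)$, the planner at $p$ chooses a rule to maximize

$$\sum_a \Pr(a)\,\big[(1-\delta)U_a(q_a)+\delta V(q_a)\big].\tag{1}$$

A *problem* consists of a menu, a discount factor, and a set $\mathcal T$. This allows finite horizons, and successors with other menus or signals.

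**The Stationary Model.** In the model of SS, infinitely many individuals share one menu and one signal distribution. Then $\mathcal T$ is the closure of the set of average discounted payoff lines of all plans, and the maximum of (1) equals $V(p)$. This is the Bellman equation (1) of SS, multiplied by $1+p$.

### 2.2 Indices and Tangents

An *index* for action $a$ is a line $w_a=(1-\delta)U_a+\delta\tau_a$ with $\tau_a\in\mathcal T$. A profile of indices is *optimal* at $p$ if it maximizes $E\max_a w_a(pZ)$. The next two lemmas are versions of Proposition 1 and Lemma 7 of SS.

**Lemma 1 (Index Rule)** *The maximum of (1) is $\max E\max_a w_a(pZ)$, taken over index profiles. A rule is optimal iff it almost surely selects a highest index of some optimal profile. In that case, $\tau_a(q_a)=V(q_a)$ for each action used.*

*Proof:* For a fixed rule, the expected index of the chosen action is $\sum_a\Pr(a)w_a(q_a)$. Its maximum over profiles is (1). Now interchange the maxima over rules and profiles. An optimal profile exists since $\mathcal T$ is compact. □

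**Lemma 2 (Tangents)** *Let distinct lines $T$ and $T'$ support a convex function at $q$ and $q'>q$ respectively. Then $T'<T$ to the left of $q$, and $T'>T$ to the right of $q'$.*

*Proof:* The nonzero line $T'-T$ is nonpositive at $q$ and nonnegative at $q'$. □

## 3 TWO ACTIONS

### 3.1 Posterior Monotonicity

Define the call and put values $C(z)=E(Z-z)^+$ and $P(z)=E(z-Z)^+$.

**PM** *Both $\log C(e^x)$ and $\log P(e^x)$ are concave on $(\log\underline z,\log\bar z)$.*

*Strict PM* asks for strict concavity. To interpret this, let $q_\ell(p,y)=E[\lambda\mid\lambda\le y]$ and $q_h(p,y)=E[\lambda\mid\lambda>y]$, for $y/p\in(\underline z,\bar z)$.

**Lemma 3** *PM holds iff $q_\ell$ and $q_h$ are nondecreasing in $p$. Strict PM holds iff they are strictly increasing in $p$.*

*Proof:* The two functions in PM are locally Lipschitz. Their right derivatives at $x=\log(y/p)$ are $-y/(q_h-y)$ and $y/(y-q_\ell)$, and $x$ falls in $p$. □

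With densities, $y/q_h$ is the ratio of the signal's hazard rates in the two states, and $y/q_\ell$ is the ratio of its reverse hazard rates. So PM is the pair of monotone hazard and failure ratio conditions that Herrera and Hörner (2012) used to rule out cascades among selfish individuals.

Suppose that $\log Z$ has a (strictly) log-concave density, and that $p_0<p_1$. The density ratio of $p_1Z$ to $p_0Z$ then (strictly) increases on their common support. This orders the truncated means, and so (strict) PM holds. But the following signals also obey strict PM. Below, $x=\log(y/p)$.

**Binary Signals.** Here $q_\ell=p\underline z$ and $q_h=p\bar z$.

**Laplace Noise.** Let the signal be $\pm b/2$ plus standard Laplace noise. Then $\log Z$ has support $[-b,b]$, with atoms at both ends. Direct computation gives $q_\ell/y=1/(2e^{(b+x)/2}-1)$ and $q_h/y=2e^{(b-x)/2}-1$. Both strictly fall in $x$.

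**Densities with Many Modes.** Let $\log Z$ have densities $f^L(x)\propto\theta(x)e^{-x/2}$ and $f^H(x)=e^xf^L(x)$ on $(-b,b)$, with distribution functions $F^L$ and $F^H$. Here $\theta$ is any even measurable function with $1\le\theta\le K<\sqrt2$. We have $q_\ell/y=e^{-x}F^H(x)/F^L(x)$, and almost everywhere

$$\frac{d}{dx}\log\frac{F^H(x)}{F^L(x)}=\frac{f^L(x)\int_{-b}^x(e^x-e^t)f^L(t)\,dt}{F^H(x)F^L(x)}.$$

If $\theta\equiv1$, then $F^H/F^L=e^{(x-b)/2}$, and this derivative is $1/2$. In general it is therefore at most $K^2/2<1$. So $q_\ell/y$ strictly falls in $x$, and by symmetry so does $q_h/y$.

### 3.2 The Main Result

Let $M$ be the set of public odds at which no optimal rule takes one action almost surely. By Lemma 1, the two indices of any optimal pair at $p\in M$ cross at a single point $y\in(p\underline z,p\bar z)$. This is an *optimal threshold*. The *low action* has the flatter index, and is taken below $y$.

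**Proposition 1 (Contrarianism)** *Consider any two-action problem. Let $p_0<p_1$ in $M$ have optimal thresholds $y_0$ and $y_1$ with the same low action.*

*(a) Under PM, either $y_0\le y_1$, or both thresholds are optimal at both beliefs.*

*(b) Under strict PM, $y_0\le y_1$.*

*(c) Assume strict PM, and that the support of $Z$ is an interval. In the stationary model, with action 1 strictly best in $L$ and action 2 strictly best in $H$, we have $y_0<y_1$.*

*Proof:* Let $A_i$ and $B_i$ be the optimal indices of the low and high action at $p_i$, so that $B_i-A_i=k_i(\lambda-y_i)$ with $k_i>0$. Write $E_i$ for the expectation with $\lambda=p_iZ$, and put $\phi_{ij}=\max(A_i,B_j)$. Since the low action is the same, all four pairs $(A_i,B_j)$ are feasible. Among them, $\phi_{00}$ maximizes $E_0$ and $\phi_{11}$ maximizes $E_1$.

Put $C_i(y)=E_i(\lambda-y)^+=p_iC(y/p_i)$ and $P_i(y)=E_i(y-\lambda)^+=p_iP(y/p_i)$. These are positive on $S=(p_1\underline z,p_0\bar z)$. On $S$, PM implies that

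$$r=\frac{C_1}{C_0}>1\text{ is nondecreasing},\qquad R=\frac{P_0}{P_1}>1\text{ is nonincreasing}.\tag{2}$$

Both are strictly monotone under strict PM.

In Steps 1 and 2, suppose that $y_1<y_0$. Then $[y_1,y_0]\subset S$. The difference $\Delta=\phi_{00}-\phi_{11}$ equals $A_0-A_1$ below $y_1$, equals $A_0-B_1$ on $[y_1,y_0]$, and equals $B_0-B_1$ above $y_0$. Optimality gives $E_0\Delta\ge0\ge E_1\Delta$.

**Step 1 (The Mixed Pair)** *We have $\Delta(y_1)\ge0\ge\Delta(y_0)$.*

*Proof:* Exchanging the names of the states replaces $\lambda$ by $1/\lambda$, and replaces $C(z),P(z)$ by $zP(1/z),zC(1/z)$. This preserves PM. It also swaps the roles of the two beliefs and of the two actions, and turns the second inequality into the first. So it suffices to rule out $\Delta(y_1)<0$. Assume this, and let $s$ be the slope of $A_0-A_1$.

*Case $s\ge0$.* We can write

$$\Delta(\lambda)=\Delta(y_1)-s(y_1-\lambda)^++(s-k_1)(\lambda-y_1)^++k_0(\lambda-y_0)^+.$$

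With $r_1=r(y_1)$, it follows from (2) that

$$E_1\Delta-r_1E_0\Delta=(1-r_1)\Delta(y_1)+s\,[r_1P_0(y_1)-P_1(y_1)]+k_0\,[r(y_0)-r_1]\,C_0(y_0)>0.$$

This contradicts $E_0\Delta\ge0\ge E_1\Delta$.

*Case $s<0$.* Now $A_0<A_1$ on $[y_1,\infty)$. Also $\Delta<0$ on $[y_1,y_0]$, where its slope is $s-k_1$. At $p_0$, using $A_0$ up to $y_1$ and $B_1$ above it is worth at most $E_0\phi_{01}\le E_0\phi_{00}$. Hence

$$E_0[\Delta;\ \lambda>y_1]\ge0.\tag{3}$$

So $\Delta$ must be increasing above $y_0$. Then $B_0$ is steeper than $B_1$, and thus steeper than $A_1$. Write $B_0-A_1=k(\lambda-z)$ with $k>0$. Here $z>y_0$, because $B_0(y_0)=A_0(y_0)<A_1(y_0)$.

The function $h=\phi_{10}-\phi_{11}=k(\lambda-z)^+-k_1(\lambda-y_1)^+$ vanishes up to $y_1$. Above $y_1$, we have $h-\Delta=\phi_{10}-\phi_{00}\ge0$, strictly so on $(y_1,z)$. By (3), $E_0h\ge0$. This forces $C_0(z)>0$, and so $z\in S$. Optimality at $p_1$ now gives

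$$0\ge E_1h=r(y_1)E_0h+k\,[r(z)-r(y_1)]\,C_0(z).$$

Both terms are nonnegative, so $E_0h=0$ and $r(z)=r(y_1)$. The first equality and (3) imply that $p_0Z$ has no mass in $(y_1,z)$. Then $C$ is affine and strictly decreasing on $(y_1/p_0,z/p_0)$, so that $\log C(e^x)$ is strictly concave on the corresponding interval. As it is concave throughout, $r$ strictly increases on $(y_1,z)$. This contradicts the second equality. □

**Step 2 (Exchanging Indices)** *Both index pairs are optimal at both beliefs, and strict PM fails.*

*Proof:* By Step 1, $A_0-B_1=k(z-\lambda)$ for some $k\ge0$ and $z\in[y_1,y_0]$. So the mixed pair can be written with either a call or a put:

$$\phi_{01}=A_0+k(\lambda-z)^+=B_1+k(z-\lambda)^+.$$

Measure the two optima against it:

$$\xi_i=E_i(\phi_{00}-\phi_{01})=k_0C_i(y_0)-kC_i(z),\qquad \eta_i=E_i(\phi_{11}-\phi_{01})=k_1P_i(y_1)-kP_i(z).$$

Optimality says that $\xi_0\ge\max(\eta_0,0)$ and $\eta_1\ge\max(\xi_1,0)$. By (2),

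$$\xi_1=r(z)\,\xi_0+[r(y_0)-r(z)]\,k_0C_0(y_0)\ \ge\ \xi_0,$$

$$\eta_0=R(z)\,\eta_1+[R(y_1)-R(z)]\,k_1P_1(y_1)\ \ge\ \eta_1.$$

Thus $\eta_1\ge\xi_1\ge\xi_0\ge\eta_0\ge\eta_1$, and all four are equal. Since $\xi_i=\eta_i$, both pairs are optimal at $p_i$. Equality also requires $r(y_0)=r(z)$ and $R(y_1)=R(z)$. Under strict PM this would give $y_0=z=y_1$, which is false. □

This proves (*a*) and (*b*). For (*c*), note that taking action $a$ for sure is optimal exactly on the *cascade set* $J_a=\{p:V(p)=U_a(p)\}$. This is a closed, possibly empty, interval in $(0,\infty)$, since $V\ge U_a$ is convex. The set $M$ is the complement of $J_1\cup J_2$. The last two steps adapt Lemma 8 and Claim 10 of SS.

**Step 3 (Strict Convexity)** *In case (c), $V$ is not affine on any neighbourhood of a point $p\in M$.*

*Proof:* Let $A$ and $B=A+k(\lambda-y)$ be optimal at $p$. The convex function $q\mapsto A(q)+kE(qZ-y)^+$ lies below $V$ and touches it at $p$. If $V$ were affine near $p$, this function would be too. Then $Z$ would have no mass near $y/p$, contrary to the interval support. □

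**Step 4 (Strict Monotonicity)** *In case (c), $y_0\ne y_1$.*

*Proof:* Suppose that $y_0=y_1=y$. Put $q_\ell^i=q_\ell(p_i,y)$ and $q_h^i=q_h(p_i,y)$. By Lemma 3,

$$q_\ell^0<q_\ell^1<y<q_h^0<q_h^1.$$

Lemmas 1 and 2 give $A_1(y)\ge A_0(y)$ and $B_1(y)\le B_0(y)$, with equality only if the lines coincide. As $A_i(y)=B_i(y)$, we get $A_0=A_1$ and $B_0=B_1$. So $V$ is affine on $[q_\ell^0,q_\ell^1]$ and on $[q_h^0,q_h^1]$. By Step 3, both $q_\ell^0$ and $q_h^0$ lie in cascade sets. They lie in different ones, since $p_0\in M$ is between them.

Everyone could ignore history and act myopically, so $V(q)\ge E\max_aU_a(qZ)$. Hence at $q\in J_a$, action $a$ is almost surely myopically best. If $U_1$ and $U_2$ cross at $y^*$, it follows that $q_\ell^0\in J_1$, that $q_h^0\in J_2$, and that

$$q_\ell^0\,\bar z\le y^*\le q_h^0\,\underline z.$$

This is impossible, since $q_\ell^0>p_0\underline z$ by the interval support, while $q_h^0\le p_0\bar z$. □

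Part (*c*) contains Proposition 2 of SS. Their local uniqueness assumption fixes the low action. Their strictly log-concave unconditional density, multiplied by $2/(1+e^x)$, is the state $L$ density of $\log Z$, which is thus strictly log-concave too.

No weaker condition than PM delivers (*a*). The device of an uninformed successor is due to SST. The appendix gives a version that needs no density.

**Proposition 2 (PM is Exact)** *Suppose that PM fails, and fix $\delta\in(0,1)$. There is a two-action problem, with one uninformed successor, and beliefs $p_0<p_1$ in $M$ whose optimal thresholds are unique, have the same low action, and obey $y_1<y_0$.*

### 3.3 The Action Order

Figure 1 of SS shows that a patient planner may take action 2 at low posteriors. SST rule this out at low discount factors. The next bound also exploits the quality of the signal. For a given plan, let $e_n$ be the chance that individual $n$ takes the wrong action, summed over the two states.

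**Lemma 4 (Natural Order)** *Consider the stationary two-action model, with action 1 strictly best in $L$ and action 2 in $H$. If some plan has $\sum_{n\ge1}\delta^ne_n\le1$, then action 1 is the low action in every optimum on $M$. Such a plan exists if $\delta\le1/(1+E\min(Z,1))$. For sufficiently precise Gaussian signals, one plan works for every $\delta<1$.*

Combining this with Proposition 1(*c*) gives a statement whose hypotheses concern primitives only.

**Corollary** *In that model, assume strict PM, an interval support, and $\delta\le1/(1+E\min(Z,1))$. Then every selection of optimal thresholds strictly increases on all of $M$. For sufficiently precise Gaussian signals, this holds at every $\delta\in(0,1)$.*

## 4 MULTIPLE ACTIONS

Now let $\log Z$ have a density $f$ in state $L$. Fix an ordering $1,\ldots,n$ of the actions. A *threshold vector* $y_1\le\cdots\le y_{n-1}$ in $[p\underline z,p\bar z]$ describes the rule taking action $a$ on $(y_{a-1},y_a)$, where now $y_0=0$ and $y_n=\infty$. Equal thresholds leave an action unused.

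Call a problem *contrarian* if the following holds. Whenever vectors $y^0$ and $y^1$ are optimal at $p_0<p_1$ for the same ordering, their coordinatewise minimum $y^0\wedge y^1$ is optimal at $p_0$, and their maximum $y^0\vee y^1$ is optimal at $p_1$.

**Lemma 5 (Sufficiency)** *If $f$ is log-concave, then every problem is contrarian.*

In substance this is the theorem of SST; see also Tian (2022). The appendix proves it in the form needed here, with weak log-concavity and with duplicate or unused actions. The new result is the converse in the stationary model, parts (*b*) and (*c*) below. Part (*a*) again uses the device of SST.

**Proposition 3 (Log-Concavity is Necessary)** *Let $f$ be positive and continuously differentiable on $(\log\underline z,\log\bar z)$, but not log-concave. Then contrarianism fails in each of the following:*

*(a) for each $\delta\in(0,1)$, some three-action problem;*

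*(b) for all small $\delta>0$, some stationary model with four actions and no tied payoffs;*

*(c) for each $\delta\in(0,1)$, some stationary model whose finite menu contains duplicate actions.*

So for such densities, and any given $\delta$, all stationary models (duplicates allowed) are contrarian iff $f$ is log-concave. In the last example of §3.1, take $\theta$ smooth but not log-concave. Then every two-action problem is contrarian, while some stationary four-action model is not.

*Proof:* Choose $x_1<x_0$ with $(\log f)'(x_1)<(\log f)'(x_0)$, and put $p_i=e^{-x_i}$, so that $p_0<p_1$. The density of $p_iZ$ is $g_i(\lambda)=f(\log(\lambda/p_i))/\lambda$. The ratio $\kappa=g_1/g_0$ has a negative derivative near $\lambda=1$.

Take $\varepsilon>0$ so small that $\kappa$ is positive and strictly decreasing on a neighbourhood of $I=[1-\varepsilon,1+\varepsilon]$, and

$$[1-2\varepsilon,1+2\varepsilon]\subset(q\underline z,q\bar z)\quad\text{for all }q\in I.\tag{4}$$

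On any subinterval of $I$, the conditional mean of $\lambda$ is then strictly *lower* at $p_1$ than at $p_0$.

For (*a*), let the payoff lines be $1-\lambda$, $\varepsilon$, and $\lambda-1$. Choose $\zeta$ strictly between the two conditional means on $I$, and let $\mathcal T=\{0,\gamma(\lambda-\zeta)\}$. As $\gamma\downarrow0$, all optimal rules use the actions in the listed order, with thresholds tending to $1\mp\varepsilon$. By Lemma 1, for small $\gamma$ the top action has continuation line $\gamma(\lambda-\zeta)$. The middle action has that same line at $p_0$, but the zero line at $p_1$. So the upper threshold is $1+\varepsilon$ at $p_0$, and is strictly smaller at $p_1$.

For (*b*), let $U_{a+1}-U_a=\lambda-z_a$, where $(z_1,z_2,z_3)=(1-\varepsilon,1,1+\varepsilon)$. As $\delta\downarrow0$, the value converges locally uniformly to

$$V_0(q)=U_1(q)+\sum_aE(qZ-z_a)^+.$$

This is differentiable, and is strictly convex on $I$ by (4). All indices converge to the payoff lines, so optimal rules use the actions in order, with thresholds tending to $z_1,z_2,z_3$. By Lemma 1, $\tau_2$ and $\tau_3$ converge to the tangents $T_2$ and $T_3$ of $V_0$ at the conditional means on $(1-\varepsilon,1)$ and $(1,1+\varepsilon)$. The middle threshold $y$ obeys $(1-\delta)(y-1)=\delta[\tau_2(y)-\tau_3(y)]$. Hence, along any selection of optima,

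$$(y-1)/\delta\to T_2(1)-T_3(1).$$

Both means are strictly lower at $p_1$. By Lemma 2, $T_2(1)$ is then strictly lower and $T_3(1)$ strictly higher. So for small $\delta$, every optimal middle threshold at $p_1$ is below every one at $p_0$.

For (*c*), the obstacle is that the wide outer intervals also move the thresholds, and a patient planner lets them move far. I neutralize them by supplying many copies of the two outer actions in (*a*). These reveal the signal almost perfectly, except where the middle action is taken, and that region lies near $I$. The proof is completed in §A.4. □

## 5 CONCLUSION

With two actions in a given order, contrarianism rests on posterior monotonicity alone. That property tolerates endpoint atoms and irregular densities. Across larger menus, and for smooth positive densities, log-concavity cannot be weakened, even when the value function is generated by the model itself.

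Three questions remain open. I do not compare optima with different action orders. The necessity of PM is proved for arbitrary successors, and the stationary two-action model may get by with less. Finally, the counterexample for an arbitrary discount factor uses duplicate actions, which SS exclude.

The planner's step is also a problem of partitioning an interval. In that literature, Mease and Nair (2006) relate unique optimal partitions to hazard rate and likelihood ratio orders. Tian (2022) shows that optimal cutoffs rise as the distribution shifts up, and Lyu, Suen, and Zhang (2024) prove such a result for likelihood ratio shifts, using piecewise affine minorants like the index envelopes above. Steps 1 and 2 show that, for two cells and the shifts induced by Bayes' rule, ordering the option values is enough.

## A APPENDIX: OMITTED PROOFS

### A.1 Exactness of PM: Proof of Proposition 2

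Exchanging the states if necessary, assume that $\psi(x)=\log P(e^x)$ is not concave. By continuity, $2\psi(x)<\psi(x-t)+\psi(x+t)$ for some $t>0$ and $x\pm t$ in its domain. Put $p_0=1$ and $p_1=e^t$. Then $R=P_0/P_1$ obeys $R(e^x)<R(e^{x+t})$.

Subdividing $[e^x,e^{x+t}]$ finely yields $y_1<y_0$ in $S$ with $R(y_1)<R(y_0)$ and $P_0(y_0)<2P_0(y_1)$. So we can choose $k$ with

$$1<\frac{P_1(y_0)}{P_1(y_1)}<k<\frac{P_0(y_0)}{P_0(y_1)}<2.\tag{5}$$

Put $A_0=y_0-\lambda$, $A_1=k(y_1-\lambda)$, and $D=A_1-A_0$. Let $(1-\delta)U_1=A_0$ and $U_2=0$. The uninformed successor chooses between the payoff lines $0$ and $D/\delta$, which form $\mathcal T$. Action 1 then has index $A_0$ or $A_1$, and action 2 has index $0$ or $D$.

The line $D$ is decreasing, and $E_0[D;\lambda\le y_0]\le kP_0(y_1)-P_0(y_0)<0$. So $D$ is negative from $q_\ell(p_0,y_0)$ onwards. In particular, it is negative at $p_0$, at $p_1$, and above $y_0$.

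The pair $(A_1,D)$ is worth $D(p_i)+P_i(y_0)<P_i(y_0)$ at $p_i$. The pair $(A_0,D)$ is also worth less than $P_i(y_0)$, since $D\le A_0$ up to $y_0$ (as $k<2$), while both lines are negative above $y_0$. The remaining pairs $(A_0,0)$ and $(A_1,0)$ are worth $P_i(y_0)$ and $kP_i(y_1)$. By (5), $(A_i,0)$ is uniquely optimal at $p_i$. Its threshold $y_i$ lies in $S$, so $p_i\in M$. □

### A.2 Natural Order: Proof of Lemma 4

Subtract the best payoff in each state, and rescale payoffs and odds, so that $U_1=-\lambda$ and $U_2=-1$. Every line in $\mathcal T$ then has nonpositive intercept and slope. So $V(\lambda)$ is nonincreasing, and $V(\lambda)/\lambda$ is nondecreasing.

Suppose that action 2 is low, with indices $A=-(1-\delta)+\delta\tau_\ell$ and $B=-(1-\delta)\lambda+\delta\tau_h$. Since $B-A$ has a negative intercept and a positive slope,

$$-\delta\tau_h(0)>1-\delta\qquad\text{and}\qquad-\delta\tau_\ell'>1-\delta.$$

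If $q_\ell\le1\le q_h$, swapping the two action labels strictly raises (1). So one of two cases holds.

- If $q_h<1$, then $-\tau_h(0)\le-\tau_h(q_h)=-V(q_h)\le-V(1)$.
- If $q_\ell>1$, then $-\tau_\ell'\le-V(q_\ell)/q_\ell\le-V(1)$.

Either way, $-\delta V(1)>1-\delta$. But every plan has $-V(1)\le(1-\delta)\sum_n\delta^{n-1}e_n$. So every plan has $\sum_n\delta^ne_n>1$, which proves the first claim.

If everyone ignores history and takes action 2 iff $Z>1$, then $e_n=E\min(Z,1)$. This gives the second claim.

Finally, let the signal be $\pm\mu$ plus standard normal noise. Let $Q$ be the normal upper tail, and define $s_k$ by $Q(s_k)=2/(k+2)$. The first individual follows the sign of his signal. After a run of exactly $k$ identical actions, the next individual switches iff his signal points the other way by more than $\mu+s_k$.

At that point a wrong run ends with chance $2/(k+2)$, so its mean length is $\sum_k2/(k(k+1))=2$. A correct run ever ends with chance at most $\beta=\sum_kQ(s_k+2\mu)$. For large $k$, we have $s_k\ge\sqrt{\log k}$ and $Q(s_k+2\mu)\le e^{-2\mu s_k}Q(s_k)$. So $\beta$ is finite, and it tends to $0$ as $\mu\to\infty$ by dominated convergence. Once $\beta<1$, the expected number of wrong runs in each state is at most $Q(\mu)+\beta/(1-\beta)$. Thus $\sum_ne_n\le4[Q(\mu)+\beta/(1-\beta)]\le1$ for large $\mu$. □

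### A.3 Sufficiency: Proof of Lemma 5

Let $g_i$ be the density of $p_iZ$. The ratio $\kappa=g_1/g_0$ is positive and nondecreasing on $S=(p_1\underline z,p_0\bar z)$. We may assume that $S$ is nonempty, since otherwise $y^0\le y^1$. Only $g_0$ has mass to the left of $S$, and only $g_1$ to its right. So on any interval meeting $S$, the conditional mean is weakly higher at $p_1$.

Let $W_i(y)$ be the value of (1) at $p_i$, for any ordered vector $y$. It is the sum of the cell values $\Psi_a(y_{a-1},y_a)$, where $\Psi_a(s,t)=\max_{w_a}\int_s^tw_ag_i$.

**Claim 1 (Supermodularity)** *$W_i$ is supermodular.*

*Proof:* It suffices to show that $\Psi_a(s,t')+\Psi_a(s',t)\ge\Psi_a(s,t)+\Psi_a(s',t')$ when $s\le s'\le t'\le t$. Let $w$ and $w'$ be the best indices on $(s,t)$ and $(s',t')$, taking $w'=w$ if the latter has no mass. Otherwise, $w'-w$ is nonnegative at the mean on $(s',t')$. Being affine, it is nonnegative on $(s,s')$ or on $(t',t)$. In the first case, use $w'$ on $(s,t')$ and $w$ on $(s',t)$. In the second, do the reverse. □

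Put $u=y^0\wedge y^1$, and let $y_a(t)$ be the median of $u_a$, $t$ and $y_a^0$. As $t$ traverses $S$, the ordered vector $y(t)$ moves from $u$ to $y^0$. Put $b_i(t)=W_i(y(t))$. This is a maximum of functions whose derivatives are bounded by a fixed multiple of $(1+t)g_i(t)$. So it is absolutely continuous.

**Claim 2** *$b_1'\ge\kappa b_0'$ almost everywhere on $S$.*

*Proof:* Ignore the finitely many $t$ equal to a coordinate of $u$ or $y^0$. If no threshold moves at $t$, both derivatives vanish. Otherwise all moving thresholds equal $t$, and they separate one cell ending at $t$ from one starting at $t$. Let $A_i$ and $B_i$ be the best indices for these two cells at $p_i$, chosen the same for both $i$ whenever the cell means agree.

Holding indices fixed gives a lower bound for $b_i$ that is exact at $t$. So $b_i'(t)=g_i(t)[A_i(t)-B_i(t)]$ wherever $b_i'$ exists. Both cell means are weakly higher at $p_1$. Lemma 2 then gives $A_1(t)\ge A_0(t)$ and $B_1(t)\le B_0(t)$. □

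What remains is a reweighting argument in the style of Quah and Strulovici (2009). Let $t_c$ be the left end of $\{t\in S:\kappa(t)>c\}$, or $\sup S$ if this set is empty. By Claims 1 and 2 and Fubini's Theorem,

$$0\ge W_1(y^0\vee y^1)-W_1(y^1)\ge W_1(y^0)-W_1(u)\ge\int_S\kappa b_0'=\int_0^\infty[W_0(y^0)-b_0(t_c)]\,dc.$$

The last integrand is nonnegative, as $y^0$ is optimal at $p_0$. So equality holds throughout, and $y^0\vee y^1$ is optimal at $p_1$. Also, $b_0(t_c)=W_0(y^0)$ for almost every $c$. Letting $c\downarrow0$ gives $W_0(u)=W_0(y^0)$. □

### A.4 Every Discount Factor: Proof of Proposition 3(c)

Fix $\delta$. The $N$th menu has $N$ *low* actions with payoff line $1-\lambda$, one *middle* action with line $\varepsilon$, and $N$ *high* actions with line $\lambda-1$. Let $\mathcal T_N$ and $V_N$ belong to this stationary model. The sets $\mathcal T_N$ are increasing and uniformly bounded. Let $\mathcal T$ be the closure of their union, so that $V=\max_{\mathcal T}\tau=\lim V_N$. Define

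$$\phi_\tau(\lambda)=\max\{(1-\delta)|\lambda-1|+\delta V(\lambda),\ (1-\delta)\varepsilon+\delta\tau(\lambda)\}.$$

**Claim 3 (The Limit Problem)** *We have $V(q)=\max_{\tau\in\mathcal T}E\phi_\tau(qZ)$, and $V$ is strictly convex on $I$. For small $\varepsilon$, any two subgradients of $V$ on $I$ differ by less than $(1-\delta)/\delta$.*

*Proof:* For each $N$, the highest index is at most $\phi_\tau$, where $\tau$ is the middle action's line. Conversely, by compactness, $\mathcal T$ is approximated arbitrarily well by a finite subset of $\bigcup_N\mathcal T_N$. For large $N$, each line of that subset can be given to one low and one high action, and any of them to the middle action. Lemma 1 then yields the equation.

Each $\phi_\tau$ is convex, and equals $(1-\delta)|\lambda-1|+\delta V$ outside $I$. So it is not affine on $[1-2\varepsilon,1+2\varepsilon]$. By (4), $q\mapsto E\phi_\tau(qZ)$ is not affine near any point of $I$. As in Step 3, neither is $V$.

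The equation also gives

$$0\le V(q)-E[(1-\delta)|qZ-1|+\delta V(qZ)]\le(1-\delta)\varepsilon.$$

Iterating, $0\le V-V^*\le\varepsilon$, where $V^*(q)=(1-\delta)\sum_{n\ge1}\delta^{n-1}E|qZ_1\cdots Z_n-1|$. This function does not depend on $\varepsilon$, and it is differentiable because $Z$ has no atoms. Now, if finite convex functions converge pointwise on an open interval to a function differentiable at $1$, their subgradients at points tending to $1$ converge to its derivative there (Rockafellar 1970, Theorem 24.5). This proves the last assertion. □

Fix such an $\varepsilon$. Define the concave function

$$d_\tau(\lambda)=(1-\delta)(\varepsilon-|\lambda-1|)-\delta[V(\lambda)-\tau(\lambda)],$$

which is negative outside $I$. The limit problem at $p_i$ is to maximize $E_id_\tau^+$.

**Claim 4 (Reversal in the Limit)** *Let $\tau_i$ solve the limit problem at $p_i$, and write $d_i=d_{\tau_i}$. Then $\{d_i>0\}$ is an interval $(s_i,t_i)$ containing $1$, and $t_1<t_0$.*

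*Proof:* A line touching $V$ at $1$ has $d_\tau(1)>0$. So the maximum is positive, and $\{d_i>0\}$ is a nonempty open interval in $I$. Let $m_i$ be its conditional mean at $p_i$. Then $\tau_i$ touches $V$ at $m_i$, since otherwise a line that does would be strictly better. By the subgradient bound in Claim 3, $d_i$ increases on $[1-\varepsilon,1]$ and decreases on $[1,1+\varepsilon]$. So $s_i<1<t_i$.

If $\tau_0=\tau_1$, the intervals coincide, and so $m_1<m_0$. One line would then touch $V$ at two points of $I$, contrary to strict convexity. Thus $\tau_1-\tau_0$ is a nonzero line. It is nonpositive at $m_0$ and nonnegative at $m_1$, so it vanishes at some $\zeta\in I$.

Suppose that it is increasing. Then $h=d_1^+-d_0^+$ is nonpositive below $\zeta$, nonnegative above $\zeta$, zero outside $I$, and not identically zero. As $\kappa$ strictly falls on $I$,

$$E_1h=E_0[\kappa h]<\kappa(\zeta)E_0h\le0.$$

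This contradicts the optimality of $\tau_1$. So $\tau_1-\tau_0$ is decreasing, and is negative at $t_0>m_0$. Then $d_1(t_0)<d_0(t_0)=0$. Since $d_1(1)>0$ and $t_0>1$, we get $t_1<t_0$. □

It remains to return to finite menus. Take any sequence of optimal profiles at $p_i$ with $N\to\infty$, and let $\phi^N$ be the highest index. Pass to a subsequence on which the middle action's line $\tau^N$ converges to some $\tau_i$. We have $\phi^N\le\phi_{\tau^N}$ and $E_i\phi^N=V_N(p_i)\to V(p_i)$. So $\tau_i$ solves the limit problem, and $E_i|\phi^N-\phi_{\tau_i}|\to0$.

After division by $1+\lambda$, these functions are uniformly Lipschitz in $\lambda/(1+\lambda)\in[0,1]$. Since the density is positive on its interval, the normalized convergence is uniform on the support. Now compare each kind of index with $\phi_{\tau_i}$.

- A high action's index is at most $(1-\delta)(\lambda-1)+\delta V$, which is strictly below $\phi_{\tau_i}$ for $\lambda<t_i$.
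- A low action's index is at most $(1-\delta)(1-\lambda)+\delta V$, which is strictly below $\phi_{\tau_i}$ for $\lambda>s_i$.
- The middle index converges to a line strictly below $\phi_{\tau_i}$ outside $[s_i,t_i]$.

The normalized gaps stay positive at $\lambda=0$ and $\lambda=\infty$. So for large $N$, the middle action is taken on an interval whose ends tend to $s_i$ and $t_i$. Only low actions are taken below it, and only high actions above it.

The sequences were arbitrary. By Claim 4, for all large $N$ every optimal rule at $p_0$ or $p_1$ has this form, and the middle interval always ends strictly lower at $p_1$ than at $p_0$. After relabelling duplicates, there are optimal threshold vectors $y^0$ and $y^1$ for a common ordering. Under $y^0\vee y^1$, the middle interval ends where it does under $y^0$. So $y^0\vee y^1$ is not optimal at $p_1$. □
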